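# Limits of Preconditioning a Stochastic Gradient with Its Own Sample Set

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study least squares stochastic approximation in $M$ unknowns when each update is computed from the cost function of one set of $N$ independent samples, and only the iterate is kept between steps. We determine all measurable update rules that are unbiased for every distribution. They are the linear combinations of softly constrained least squares steps, each multiplied by the determinant of its own matrix. For $N\ge M$, we find the exact best mean-square rate that such a rule can guarantee with a constant step, uniformly in the conditioning. At condition number at most $\kappa$, on a family of look-up tables, the best unbiased symmetric preconditioner needs on the order of $\min\{\kappa,\exp(\Theta(M^2/N))\}$ steps per constant reduction of the error. Thus, unless $N$ is at least of order $M^2/\log\kappa$, it gains only a constant factor over no preconditioning. For positive semi-definite, rotation-equivariant preconditioners, a similar obstruction holds even when a small bias is allowed.

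## I. INTRODUCTION

Adaptive equalizers, predistorters and many learning algorithms fit a combination of basis functions to a stream of data, one sample set at a time. Each set supplies normal equations $A_ku=b^k$, and $A_k$ is an obvious source of a preconditioner. Jiang, Huang, Wilford and Yu [1] derive the iteration

$$u^k=u^{k-1}+\mu_k(A_k+\gamma C)^{-1}(b^k-A_ku^{k-1}),\tag{1}$$

where $C\succeq0$ represents a soft constraint, and ask how it relates to the best approximation. On heuristic grounds they then replace $A_k$ in the inverse by a constant matrix, and prove convergence of the resulting preconditioned stochastic gradient method.

A good constant matrix requires advance knowledge of the input distribution. We ask how far the method can be extended to preconditioners, or arbitrary nonlinear updates, computed from the current sample set.

### A. Main contributions of this paper

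We allow any measurable function of the current cost function. This includes (1), line searches, conjugate gradient steps, trust regions and clipping of the gradient. Theorem 1 shows that the unbiased rules form a finite-dimensional space, spanned by determinant-weighted versions of (1).

We then bound the speed of all these rules for $N\ge M$. Theorem 2 shows that the determinant-weighted least squares step has exactly the best constant-step rate that is uniform in the conditioning.

Theorem 3 treats condition number at most $\kappa$, for inputs with two power levels. With steps below a mean-square stable step size, an unbiased symmetric preconditioner needs $\Omega(\min\{\kappa,\exp(M^2/(64N))\})$ iterations in the worst case. For look-up tables this is sharp up to constants, including the one in the exponent. Without symmetry, we prove the bound with $\kappa^{1/3}/M$ in place of $\kappa$.

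Theorem 4 drops exact unbiasedness for positive semi-definite, rotation-equivariant preconditioners. When $M\ll N\ll M^2/\log\kappa$, on one explicit problem each of them either needs $\Omega(\kappa/N)$ iterations or retains an error of order $M/N$.

### B. Related work

For $C=I$, the mean of (1) is known to converge to a reweighted least squares solution [2], [3]. The same coupling of gradient and preconditioner occurs in language model optimizers [4].

The idea that determinant weights remove such bias is due to Dereziński, Warmuth and Hsu [5] for random design least squares, and to Dereziński and Mahoney [6] for inverse Hessians. These are the closest works, and the easy direction of Theorem 1 is essentially theirs. The guarantee in [6] assumes a sample size quadratic in the dimension. We prove that no other construction exists in our model, and that the quadratic size cannot be avoided in it.

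Lower bounds on inversion bias under a deterministic scalar correction appear in [7], and finer corrections in [8]. Theorem 4 instead allows arbitrary dependence on the sample eigenvalues.

The first step in proving Theorem 1 follows the idea of Hoeffding's description of unbiased estimators of zero [9]. Its conclusion resembles the description of null Lagrangians by minors [10]. We also use the classical formula for expected Gram determinants [11] and the change of measure of Chapman and Robbins [12].

### C. Organization of the paper

Section II defines the model, and Section III classifies the unbiased rules. Section IV gives the lower bounds, which Section V applies to look-up tables. The proofs are collected in the Appendix.

## II. PROBLEM FORMULATION

### A. Best approximation and update rules

A *problem* is a distribution of $(\phi,y)\in\Re^M\times\Re$, where $\phi$ lists the values of the basis functions and $y$ is the output. We assume $M\ge2$, finite fourth moments, and $A=E(\phi\phi^T)\succ0$. The best approximation is $\hat u=A^{-1}E(\phi y)$.

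Each step draws $N$ fresh independent samples. With residuals $r_i=y_i-\phi_i^Tu^{k-1}$, put

$$S=\sum_{i=1}^N\phi_i\phi_i^T=NA_k,\qquad g=\sum_{i=1}^Nr_i\phi_i,\qquad h=\sum_{i=1}^Nr_i^2.$$

The cost of the sample set at $u^{k-1}+\Delta$ is $h-2g^T\Delta+\Delta^TS\Delta$. Knowing the cost function is therefore the same as knowing $(S,g,h)$. A *rule* is a Borel function $F$ of these data, used in the iteration

$$u^k=u^{k-1}+\mu_kF(S,g,h).\tag{2}$$

The deterministic steps $\mu_k>0$ may be tuned with full knowledge of the problem.

### B. Unbiased rules

A rule is *unbiased* if $E(F)=0$ at $u^{k-1}=\hat u$ for every finitely supported problem. Each such problem arises in the setting of [1], with a piecewise constant basis and target.

This condition is necessary for convergence. Suppose that $F$ is continuous in $(g,h)$, $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$, and consider a finitely supported problem. On the event $u^k\to\hat u$, the martingale part of $\sum\mu_kF$ converges almost surely, so the sum of the conditional means converges too. If this event has positive probability, the mean at $\hat u$ must be zero.

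### C. Rate of convergence

For a rule $F=P(S)g$, define

$$Z=P(S)S,\qquad H=E(Z).$$

If $y=\phi^T\hat u$, the error $e^k=u^k-\hat u$ satisfies $e^k=(I-\mu_kZ_k)e^{k-1}$. For other outputs, the same recursion propagates the initial error.

For square integrable $Z$, let $R(\mu)$ be the spectral radius of $E((I-\mu Z)\otimes(I-\mu Z))$. It is the asymptotic factor per step of $E\|e^k\|^2$, for constant step $\mu$ and the worst initial error. By Jensen's inequality,

$$|1-z|^2\le R(\mu)\quad\text{for every eigenvalue }z\text{ of }\mu H.\tag{3}$$

Call $\mu>0$ *stable* if $R(\mu)\le1$. For $0<\delta<1$, call the rule *$\delta$-slow* on a problem if, for every stable $\mu$, some eigenvalue of $\mu H$ has real part at most $\delta$.

A $\delta$-slow rule has $R(\mu)\ge(1-\delta)^2$ for all $\mu>0$. Moreover, if the $\mu_j$ are bounded by a stable step, then in every induced norm

$$\Big\|\prod_{j=1}^k(I-\mu_jH)\Big\|\ge(1-\delta)^k.$$

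Thus, for small $\delta$, halving even the mean of the error takes $\Omega(1/\delta)$ steps.

## III. UNBIASED STOCHASTIC APPROXIMATION

Write $\operatorname{adj}B$ for the adjugate of $B$, which is $\det(B)B^{-1}$ when $B$ is invertible.

**Theorem 1.**

*Let $N\ge1$. A rule is unbiased if and only if*

$$F(S,g,h)=P(S)g,\qquad P(S)=\sum_jK_j\operatorname{adj}(S+C_j),\tag{4}$$

*for finitely many constant $M\times M$ matrices $K_j$ and $C_j\succeq0$.*

Neither continuity nor linearity in $g$ is assumed. Each term of (4) is, up to a constant matrix, the constrained step (1) multiplied by a determinant. The theorem excludes most familiar ways of adapting a step to its own sample set.

**Corollary 1.**

*Let $F$ be unbiased.*

*1) If each component $F_j$ vanishes whenever $g_j=0$, then $F=Dg$ for a constant diagonal matrix $D$.*

*2) If $N\ge M$ and, for some $\mu>0$, the step $\mu F$ never increases the cost of its sample set, then $F=0$.*

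Part 1) covers sample-dependent step lengths and diagonal preconditioners. For these, it proves the heuristic of [1] that the preconditioner must be constant. Part 2) covers (1), exact line searches, conjugate gradient steps and trust region steps.

## IV. CONVERGENCE ANALYSIS

Throughout this section $N\ge M$, and $(N)_j=N(N-1)\cdots(N-j+1)$.

### A. Mean analysis

The normalized traces $\tau=\operatorname{tr}(Z)/M$ and $q=\operatorname{tr}(H)/M$ reduce the matrix recursion to a scalar problem.

**Lemma 1.**

*Let $P$ have the form (4).*

*1) The entries of $Z$ are square integrable linear combinations of minors of $S$. The matrix $H=H(A)$ is obtained by replacing each minor of order $j$ by $(N)_j$ times the same minor of $A$.*

*2) $H(A)=L(A)A$ for a matrix polynomial $L$, which is symmetric if $P$ is.*

*3) For any bounded random variable $w$, jointly distributed with $\phi$ and with $E(w)=1$,*

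$$q\big(E(w\phi\phi^T)\big)^2\le E(\tau^2)\,\big(E(w^2)\big)^N.\tag{5}$$

*4) $R(\mu)\ge E((1-\mu\tau)^2)$.*

### B. Arbitrary condition number

Fix a random vector $\psi$ with finite fourth moments and $E(\psi\psi^T)=I$. Consider the inputs $\phi=A^{1/2}\psi$, which differ only in the choice of basis. The ratio

$$\Lambda=\frac{E((\det S)^2)}{(E\det S)^2}$$

does not depend on $A$.

**Theorem 2.**

*Every unbiased rule satisfies*

$$\sup_{A\succ0}\ \inf_{\mu>0}R(\mu)\ge1-\frac1\Lambda,\tag{6}$$

*and equality holds for $F=\operatorname{adj}(S)g$.*

**Lemma 2.**

*If $\|\psi\|^2\le K$, and $V$ is the variance of $\|\psi\|^2$, then*

$$\frac{V}{N+2K}\le\ln\Lambda\le\frac{KM}{N}.\tag{7}$$

In particular, $\Lambda=\exp(\Theta(M^2/N))$ when $K=O(M)$ and $V=\Omega(M^2)$.

### C. Bounded condition number

The obstruction does not need extreme conditioning. It appears even for orthogonal basis functions whose norms are the only unknowns.

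Let $\zeta$ have finite fourth moments and $E(\zeta\zeta^T)=I$. Let $s$ be independent of $\zeta$ and uniform on $\{1/2,3/2\}$. Consider

$$\phi=\sqrt s\,A^{1/2}\zeta,\qquad A=\operatorname{diag}(a),\quad a\in[1/\kappa,1]^M.\tag{8}$$

**Theorem 3.**

*Let $F=P(S)g$ be unbiased. It may depend on $M,N,\kappa$ and the distribution of $\zeta$. Define*

$$\delta=\max\Big\{\delta_0,\ 8\exp\Big(-\frac{M^2}{64N}\Big)\Big\},\qquad
\delta_0=\begin{cases}24/\kappa,&\text{if }P\text{ is symmetric},\\ 24M\kappa^{-1/3},&\text{otherwise}.\end{cases}\tag{9}$$

*If $\delta<1$, then $F$ is $\delta$-slow on at least one of the inputs (8).*

### D. Preconditioners with a small bias

Call $P$ *spectral* if $P(S)\succeq0$ and $P(OSO^T)=OP(S)O^T$ for all orthogonal $O$. This allows diagonal loading with a sample-dependent parameter, determinant weights, and any nonnegative eigenvalue shrinkage.

Let $m=M-1$. Take a uniform sign $\sigma$, a standard Gaussian $\zeta\in\Re^m$ and a standard Gaussian $\eta\in\Re$, all independent. Define

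$$\phi=\begin{bmatrix}\sqrt2\,\mathbf 1_{\{\sigma=1\}}\zeta\\ \kappa^{-1/2}\eta\end{bmatrix},\qquad y=\sigma\eta.\tag{10}$$

Then $A=\operatorname{diag}(1,\dots,1,1/\kappa)$, $\hat u=0$ and $E(y^2)=1$. Write $\|u\|_A^2=u^TAu$.

**Theorem 4.**

*Let $N\ge64m$, and suppose that*

$$\delta=110N\Big(\frac1\kappa+\exp\Big(-\frac{m^2}{64N}\Big)\Big)<1.\tag{11}$$

*Let $P$ be spectral, with $Z$ square integrable on (10). Then either the rule $P(S)g$ is $\delta$-slow on (10), or*

$$\liminf_{k\to\infty}E\|u^k-\hat u\|_A\ge\frac{m}{2(N-m)}\tag{12}$$

*for every deterministic $u^0$ and all steps with $\mu_k\to0$ and $\sum\mu_k=\infty$.*

The error in (12) lies in the last coordinate. In that coordinate, the uncorrected least squares solution of one sample set has bias at most $m/(N-m)$ in the same norm. A spectral preconditioner that is not slow therefore cannot remove more than half of this bias.

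## V. APPLICATION TO LOOK-UP TABLES

### A. Sharpness of the lower bound

Let $\zeta$ in (8) be $\sqrt M$ times a uniformly chosen coordinate vector. This is a table with $M$ equally likely cells, in which each basis function takes two heights on its cell.

Without preconditioning, $Z=S$. Since $A\preceq I$ and $\|\phi\|^2\le3M/2$, we have $E(S^2)\preceq\frac52N^2A$. The step $\mu=2/(5N)$ gives $E((I-\mu S)^2)\preceq I-\frac25A$. For the rule $\operatorname{adj}(S)g$, Lemma 2 applies with $K=3M/2$.

Let $\Delta^*$ be the supremum, over unbiased rules with symmetric $P$, of $\inf_a\sup_\mu(1-R(\mu))$. These two examples and Theorem 3 give, for $N\ge M$,

$$\max\Big\{\frac2{5\kappa},\ \exp\Big(-\frac{3M^2}{2N}\Big)\Big\}\le\Delta^*\le\max\Big\{\frac{48}\kappa,\ 16\exp\Big(-\frac{M^2}{64N}\Big)\Big\}.\tag{13}$$

For $M\le N\le M^2/(64\ln\kappa)$, the unpreconditioned method is thus optimal in this class within an absolute factor.

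### B. Two cost functions suffice

The restriction to one cost function is essential. Suppose $N\ge2M$ is even, and the two halves of the set are seen separately. The update $S_1^+g_2$, where $S_1^+$ is the pseudoinverse, is unbiased by independence.

For the table above, $Z$ is diagonal. Each diagonal entry is within a factor $3$ of $\mathbf 1_{\{n_1>0\}}n_2/n_1$, where $n_1,n_2$ are independent binomial cell counts with mean $\nu=N/(2M)\ge1$. We have $E(n_2^2)\le2\nu^2$ and

$$E\frac{\mathbf 1_{\{n_1>0\}}}{n_1}\ge\frac{\Pr(n_1>0)^2}{\nu},\qquad
E\frac{\mathbf 1_{\{n_1>0\}}}{n_1^2}\le E\frac6{(n_1+1)(n_1+2)}\le\frac6{\nu^2}.$$

Hence $E(Z_{jj})\ge1/8$, $E(Z_{jj}^2)\le108$, and $R(1/864)\le1-1/6912$ for all $M$ and $\kappa$. On this family, a rate independent of $M$ and $\kappa$ needs order $M^2$ samples per step with one cost function, while order $M$ suffices with two.

## VI. CONCLUSION

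An unbiased preconditioner can depend on the cost function of the current sample set, but only through adjugates. On the look-up tables above, a symmetric one gains at most a constant factor until the set has order $M^2/\log\kappa$ samples. Methods that split a set or remember earlier sets are outside the model. The optimal power of $\kappa$ for nonsymmetric rules, and Theorem 4 without equivariance, are left open.

## APPENDIX

**Proof of Theorem 1.**

Cramer's rule gives $\operatorname{adj}(B+\phi\phi^T)\phi=\operatorname{adj}(B)\phi$. Hence every $P$ in (4) satisfies

$$P(S)\phi_i=P(S-\phi_i\phi_i^T)\phi_i.\tag{14}$$

The matrix on the right is independent of sample $i$, and $E(r_i\phi_i)=0$ at $\hat u$. This proves sufficiency.

Conversely, let $f$ be one component of an unbiased rule. View it as a function of the $N$ rows $(\phi_i^T,r_i)$. It depends only on their Gram matrix, so it is unchanged when the rows are mixed by an orthogonal $N\times N$ matrix.

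*Step 1: Polarization.* Call a finitely supported signed measure $\nu$ on the pairs $(\phi,r)$ *centered* if $\int r\phi\,d\nu=0$. We claim that

$$\int f\,d\nu_1\cdots d\nu_N=0\quad\text{for all centered }\nu_1,\dots,\nu_N.\tag{15}$$

Choose a finite set that contains their supports, is symmetric under $r\mapsto-r$, and whose vectors $\phi$ span $\Re^M$. The uniform measure on it is centered. So the strictly positive centered measures form a nonempty open subset of the vector space of centered measures on this set.

After normalization, each of them is a problem with $y=r$ and $\hat u=0$. The homogeneous polynomial $\nu\mapsto\int f\,d\nu^N$ thus vanishes on an open set, and hence identically. Since $f$ is symmetric, polarization gives (15).

*Step 2: One nonzero residual.* Write $[\phi,r]$ for a unit point mass. Take $\nu_i=[\phi_i,0]$ for $i\ge2$. By (15), the resulting linear functional of $\nu_1$ factors through $\int r\phi\,d\nu_1$. Therefore

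$$f=r_1\,\ell(T)\cdot\phi_1\quad\text{if }r_2=\dots=r_N=0,\qquad T=\sum_{i\ge2}\phi_i\phi_i^T,\tag{16}$$

for a Borel vector function $\ell$. Any residual vector can be rotated onto the first axis. It follows that multiplying all residuals by a real number multiplies $f$ by that number. If $N=1$, (16) is already (17) below, and we go to Step 5.

*Step 3: Linearity in the residuals.* Fix the $\phi_i$, and let $p(s,t)$ be the value of $f$ at residuals $(s,t,0,\dots,0)$. Use (15) with

$$\nu_1=[\phi_1,s]-s[\phi_1,1],\qquad\nu_2=[\phi_2,1]+[\phi_2,-1],$$

and $\nu_i=[\phi_i,0]$ for $i\ge3$. This gives $p(s,1)+p(s,-1)=\alpha s$ for a constant $\alpha$.

By homogeneity, $p(s,t)+p(s,-t)=\alpha s$ for $t\ne0$. Likewise $p(s,t)+p(-s,t)=\alpha't$ for $s\ne0$. Adding these and using that $p$ is odd, we get $2p(s,t)=\alpha s+\alpha't$ for $st\ne0$.

By orthogonal invariance, in any plane of residual vectors $f$ agrees with a linear function off any chosen pair of perpendicular axes. Two different choices show that it is linear on the whole plane. Hence $f$ is linear in the residuals, and

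$$f=\sum_{i=1}^Nr_i\,\ell(S-\phi_i\phi_i^T)\cdot\phi_i.\tag{17}$$

*Step 4: Quadratic dependence on each sample.* Let $T$ be a sum of $N-2$ outer products $\phi_i\phi_i^T$, and put

$$\omega(\psi)=\ell(T+\psi\psi^T)-\ell(T).$$

If $c^2+s^2=1$, a rotation takes the samples $(\phi,c),(\psi,s)$ to $(c\phi+s\psi,1),(c\psi-s\phi,0)$. Giving the other samples zero residuals, we obtain from (17)

$$\omega(c\psi-s\phi)\cdot(c\phi+s\psi)=c\,\omega(\psi)\cdot\phi+s\,\omega(\phi)\cdot\psi.\tag{18}$$

The choice $\phi=0$ shows that $\omega(x)\cdot x=0$ for all $x$. Now take $c,s>0$, $\psi=x/c$ and $\phi=-v/s$. Then $cs(c\phi+s\psi)=s^2(x+v)-v$. Since $\omega$ is even, (18) becomes

$$\omega(x+v)\cdot v=c^2\omega(x/c)\cdot v-s^2\omega(v/s)\cdot x.\tag{19}$$

Subtracting the same equation with $-v$ in place of $v$ gives

$$(\omega(x+v)+\omega(x-v))\cdot v=2c^2\omega(x/c)\cdot v.$$

Thus $c^2\omega(x/c)$ does not depend on $c\in(0,1)$, so $\omega$ is homogeneous of degree two. Equation (19) now says that, for all vectors $a,b$,

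$$(\omega(a)-\omega(b))\cdot(a-b)=-\omega(a-b)\cdot b.\tag{20}$$

Consider the parallelogram with vertices $b,b+x,b+v,b+x+v$. Add (20) over its four sides and subtract it over its two diagonals. The left sides cancel, because at each vertex the two side vectors sum to the diagonal. The right sides total

$$\big(\omega(x+v)+\omega(x-v)-2\omega(x)-2\omega(v)\big)\cdot b$$

plus terms free of $b$. Since $b$ is arbitrary, $\omega$ satisfies the parallelogram law. Its polarization is then additive in each argument, and Borel additive functions are linear. So each component of $\omega$ is a quadratic form.

*Step 5: Identification.* By Step 4, $\ell(\sum_{i<N}\psi_i\psi_i^T)$ is a constant plus a quadratic form in each $\psi_i$. It is also symmetric in the $\psi_i$, so

$$\ell\Big(\sum_{i<N}\psi_i\psi_i^T\Big)=\sum_{J\subseteq\{1,\dots,N-1\}}\ell_{|J|}\big((\psi_i)_{i\in J}\big),\tag{21}$$

where $\ell_j$ is a symmetric polynomial, homogeneous of degree two in each of its $j$ arguments. Separating degrees in $\omega(\psi_i)\cdot\psi_i=0$ gives $\ell_j\cdot\psi_i=0$ for $i\le j$.

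Also, $\ell_j$ is the part of total degree $2j$ of $\ell(\sum_{i\le j}\psi_i\psi_i^T)$. It is therefore invariant under orthogonal mixing of its arguments. By the singular value decomposition, mixing them by any matrix multiplies $\ell_j$ by the squared determinant of that matrix.

Consequently the polynomial

$$\ell_j(\psi_1,\dots,\psi_j)\cdot\psi_{j+1}\tag{22}$$

has degrees $(2,\dots,2,1)$, and is unchanged when a multiple of an earlier argument is added to a later one.

We use the following form of $(GL_n,GL_M)$ duality [13, Theorem 5.6.7]. Consider the polynomials in $n$ vectors of $\Re^M$ that have this invariance and have degrees $d_1\ge\dots\ge d_n\ge1$. They form the zero space if $n>M$, and an irreducible representation of $GL_M$ otherwise.

An irreducible representation is spanned by the orbit of any nonzero element. Hence (22) is a linear combination of products

$$\det[v_a\cdot\psi_b]_{a,b\le j}\ \det[v_a\cdot\psi_b]_{a,b\le j+1},$$

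where $U=[v_1,\dots,v_{j+1}]$ has independent columns. By (21) and the Cauchy–Binet formula, such a product contributes

$$\det[U^TTv_1,\dots,U^TTv_j,U^T\phi]$$

to $\ell(T)\cdot\phi$. Replacing $T$ by $T+\phi\phi^T$ only adds multiples of the last column to the others. By (17) and Cramer's rule, the contribution to $f$ is thus the last entry of $\operatorname{adj}(U^TSU)U^Tg$.

Finally, let $C$ be the orthogonal projector onto the complement of the range of $U$. The coefficient of $t^{M-j-1}$ in $\operatorname{adj}(S+tC)$ is

$$U\operatorname{adj}(U^TSU)U^T/\det(U^TU).$$

By interpolation, it is a fixed linear combination of the matrices $\operatorname{adj}(S+tC)$, $t=0,\dots,M$. Since $U$ has a left inverse, each component of $F$ has the form required by (4). ∎

**Proof of Corollary 1.**

1) For $f=F_j$, (16) shows that only the $j$th entry of $\ell$ can be nonzero. The polynomial identity $\omega(x)\cdot x=0$ then forces $\omega=0$. So $\ell$ is constant, and (17) gives the claim.

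2) The hypothesis says $\mu F^TSF\le2g^TF$. For $S\succ0$ every $g$ can occur, so $\|P(S)\|_2\le2/(\mu\lambda_{\min}(S))$. The polynomial $t\mapsto P(tS)$ thus tends to zero as $t\to\infty$, and must vanish. Hence $P=0$. ∎

**Proof of Lemma 1.**

We have $\operatorname{adj}(S+C)S=\det(S+C)I-\operatorname{adj}(S+C)C$. Every minor of $S+C$ is a linear combination of minors of $S$, counting the constant $1$ as the minor of order zero.

Expand a minor $D(S)$ of order $j$ by linearity in its columns. Terms using a sample twice have parallel columns and vanish. There remain $(N)_j$ terms, each quadratic in $j$ distinct samples and hence square integrable. For independent copies $(\phi_i,w_i)$ of $(\phi,w)$, this expansion gives

$$E\Big(D(S)\prod_{i=1}^Nw_i\Big)=(N)_j\,D\big(E(w\phi\phi^T)\big).$$

Taking $w=1$ proves 1), and the Cauchy–Schwarz inequality proves 3).

Part 2) follows from (14), with $L=N\,E(P(S-\phi_1\phi_1^T))$. This is a polynomial in $A$ by the same expansion.

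For 4), the spectral radius of an $M^2\times M^2$ matrix is at least its trace divided by $M^2$. The trace of $(I-\mu Z)\otimes(I-\mu Z)$ is $M^2(1-\mu\tau)^2$. ∎

**Proof of Theorem 2.**

For $P=\operatorname{adj}S$ we have $Z=(\det S)I$. Thus $R(\mu)=E((1-\mu\det S)^2)$, whose minimum is $1-1/\Lambda$.

For any other unbiased rule, we may assume that the left side of (6) is less than $(1-\delta)^2$ for some $0<\delta<1$. By (3), each $A\succ0$ has a step $\mu$ for which all eigenvalues of $\mu H$ have modulus in $[\delta,2]$. Therefore

$$|q(A)|^M\le(2/\delta)^M|\det H(A)|=(2/\delta)^M|\det L(A)|\det A.$$

By continuity, $q$ vanishes on all singular positive semi-definite matrices.

Write $\tau=\sum_{j\le M}\tau_j(S)$, where $\tau_j$ is a combination of minors of order $j$. Then $q=\sum_j(N)_j\tau_j(A)$, and $(N)_j>0$. By scaling, each $\tau_j$ vanishes on the singular positive semi-definite matrices. For $j<M$, Cauchy–Binet gives

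$$\tau_j\Big(\sum_{i=1}^Mv_iv_i^T\Big)=\sum_{|J|=j}\tau_j\Big(\sum_{i\in J}v_iv_i^T\Big)=0.$$

Hence $\tau$ is a constant multiple of $\det S$. Part 4) of Lemma 1 now gives $R(\mu)\ge1-1/\Lambda$ for every $A$ and $\mu$. ∎

**Proof of Lemma 2.**

Take $A=I$, so that $E\det S=(N)_M$. By Cauchy–Binet, $\det S=\sum_{|J|=M}\det B_J$, where $B_J=\sum_{i\in J}\psi_i\psi_i^T$. As in the decomposition of volume sampling in [5], we condition on the samples in $J$.

By Maclaurin's inequality, the $j$th elementary symmetric function of the eigenvalues of $B_J$ is at most $\binom MjK^j$. Expanding $\det S$ in an eigenbasis of $B_J$ gives

$$E(\det S\mid B_J)\le\sum_{j=0}^M(N-M)_{M-j}\binom MjK^j\le(N)_M\sum_{j=0}^M\frac{(KM/N)^j}{j!}.$$

Here we used $(N-M)_{M-j}\le(N)_M/(N)_j$ and $(M)_j/(N)_j\le(M/N)^j$. Multiplying by $\det B_J$, taking means and summing over $J$ proves the upper bound.

For the lower bound, let $t=1/(N+2K)$ and $w=1+t(\|\psi\|^2-M)$. Then $E(w\psi\psi^T)=I+tD$, where $\operatorname{tr}D=V$ and $\|D\|_2\le K$. Bessel's inequality gives

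$$\|D\|_F^2\le E\big((\|\psi\|^2-M)^2\|\psi\|^2\big)\le KV.$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\ln\det(I+tD)\ge tV-t^2KV$. Applying (5) with $\tau=\det S$ yields

$$\ln\Lambda\ge2tV-(2K+N)t^2V=\frac V{N+2K}.\qquad∎$$

**Proof of Theorem 3.**

Put $\epsilon=1/\kappa$, and suppose the conclusion fails. Then each $a\in[\epsilon,1]^M$ has a stable step $\mu$ such that all eigenvalues $z$ of $\mu H(a)$ satisfy $\operatorname{Re}z>\delta$. By (3), $|z|^2\le2\operatorname{Re}z$. Part 4) of Lemma 1 gives $\mu^2E(\tau^2)\le2\mu q$. Hence

$$\delta<\mu q\le2,\qquad E(\tau^2)<2q^2/\delta.\tag{23}$$

In particular, $q>0$ on the cube. Both $H$ and $q$ are affine in each $a_j$, since the minors of a diagonal matrix are.

Let $v_J$ be the vertex with entries $1$ on $J$ and $\epsilon$ elsewhere. Let $Q(t)$ be the value of $q$ when all $a_j$ equal $\epsilon+(1-\epsilon)t$. Then

$$Q(t)=\sum_Jq(v_J)\,t^{|J|}(1-t)^{M-|J|}.\tag{24}$$

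Normalize the terms of $Q(1/4)$ to a probability distribution $\pi$ on the sets $J$. We will show that

$$\pi(|J|\ge M/2)\ge1/2.\tag{25}$$

*Step 1: Inequality (25) gives a contradiction.* Let $\theta=M/(16N)\le1/16$. Changing $t$ from $1/4$ to $(1+\theta)/4$ multiplies each term with $|J|\ge M/2$ by at least

$$\big((1+\theta)(1-\theta/3)\big)^{M/2}\ge\exp(M\theta/4).$$

So $q$ is multiplied by at least $\frac12\exp(M\theta/4)$.

The same change multiplies $A$ by $1+\theta'$ for some $0\le\theta'\le\theta$. The weight $w=1+4\theta'(s-1)$ has mean $1$ and second moment $1+4\theta'^2$, and $E(w\phi\phi^T)=(1+\theta')A$. By (5) and (23),

$$\tfrac14\exp(M\theta/2)<(2/\delta)\exp(4N\theta^2).$$

Thus $\delta<8\exp(-M^2/(64N))$, contrary to (9).

*Step 2: Proof of (25) for symmetric $P$.* The matrix $H=LA$ has the same eigenvalues and diagonal as the symmetric matrix $A^{1/2}LA^{1/2}$. Hence $\mu H_{jj}>\delta$, and $H_{jj}\ge\delta q/2$.

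The entry $H_{jj}$ is affine in $a_j$ and vanishes at $a_j=0$, so it is proportional to $a_j$. Therefore

$$Mq(v_J)\ge\sum_{j\in J}H_{jj}(v_J)=\kappa\sum_{j\in J}H_{jj}(v_{J\setminus j})\ge\frac{\kappa\delta}2\sum_{j\in J}q(v_{J\setminus j}).$$

Sum over $|J|=k$. Since $\pi(J)$ is proportional to $3^{-|J|}q(v_J)$ and $\kappa\delta\ge24$, for $1\le k\le\lceil M/2\rceil$ we get

$$\pi(|J|=k)\ge\frac{\kappa\delta(M-k+1)}{6M}\,\pi(|J|=k-1)\ge2\pi(|J|=k-1).$$

Thus $\pi(|J|<M/2)\le\pi(|J|=\lceil M/2\rceil)$, which proves (25).

*Step 3: Proof of (25) for general $P$.* Let $d=|\det H|^{1/M}$. The eigenvalue bounds give $\mu d>\delta$ and, by the arithmetic-geometric mean inequality, $(\mu d)^2\le2\mu q$. With (23),

$$(\delta/2)\,q\le d\le(2/\delta)^{1/2}q.\tag{26}$$

Fix $J$ with $n=M-|J|>M/2$. Let $H_J(t),q_J(t),d_J(t)$ denote values at the point with entries $1$ on $J$ and $t$ elsewhere. Put

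$$t_0=\frac1{6M},\qquad t_1=\frac{t_0}{4M^2}.$$

By (9), $3\epsilon/t_1=72M^3/\kappa\le\delta^3/192$.

For $\epsilon\le t\le t_0$, write each entry $t_0$ as a convex combination of $t$ and $1$. Positivity of $q$ gives

$$q_J(t_0)\ge(1-t_0)^Mq_J(t)\ge\tfrac56q_J(t).\tag{27}$$

The entries of $H_J(t)$ have degree at most $n$, and $\det A=t^n$. So $\det H_J(t)=t^nD(t)$ for a polynomial $D$ of degree at most $n(M-1)$. Since $0<\epsilon<t_1$, the extremal growth property of Chebyshev polynomials gives

$$|D(\epsilon)|\le\Big(\frac{\sqrt{t_0}+\sqrt{t_1}}{\sqrt{t_0}-\sqrt{t_1}}\Big)^{n(M-1)}\max_{[t_1,t_0]}|D|\le3^n\max_{[t_1,t_0]}|D|.$$

It follows that

$$d_J(\epsilon)\le(3\epsilon/t_1)^{n/M}\max_{[t_1,t_0]}d_J\le(\delta^3/192)^{1/2}\max_{[t_1,t_0]}d_J.$$

Combining this with (26) and (27), we obtain

$$q(v_J)=q_J(\epsilon)\le\frac6{5\sqrt{24}}\,q_J(t_0)\le\tfrac14q_J(t_0).\tag{28}$$

Now let $J$ be random, containing each index independently with probability $1/4$. Write $t_0=\epsilon+(1-\epsilon)x$, so that $0\le x\le t_0$. Since $q$ is affine in each entry, (24) gives

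$$E(q_J(t_0))=Q\Big(\frac{1+3x}4\Big)\le(1+3x)^MQ(1/4)\le2Q(1/4).$$

By (28), the left side is at least $4\pi(|J|<M/2)\,Q(1/4)$. This proves (25). ∎

**Proof of Theorem 4.**

The reflection along any eigenvector of $S$ fixes $S$, so it commutes with $P(S)$. Every eigenvector of $S$ is therefore an eigenvector of $P(S)$, and $Z\succeq0$. Reflecting the last coordinate preserves the distribution of $\phi$. Hence the last row and column of $H$ vanish off the diagonal.

Suppose the rule is not $\delta$-slow. Then some stable $\mu$ has $\beta=\mu H_{MM}>\delta$. The matrix defining $R(\mu)$ is symmetric, and its quadratic form at $\operatorname{vec}(I)$ gives $E\|I-\mu Z\|_F^2\le M$. Thus

$$E\|\mu Z\|_2^2\le4M.\tag{29}$$

Let $g$ be evaluated at $\hat u=0$. If $Pg$ is not integrable, then $E\|u^k\|=\infty$ for $k\ge1$ and (12) holds. Otherwise

$$E(u_M^k)=(1-\mu_kH_{MM})E(u_M^{k-1})+\mu_kE((Pg)_M),$$

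so $E(u_M^k)\to E((Pg)_M)/H_{MM}$.

A sample with $\sigma_i=-1$ has only its last coordinate nonzero. Consequently

$$\kappa^{-1/2}(Pg)_M=Z_{MM}-Y,\qquad Y=\frac{2P_{MM}}\kappa\sum_{\sigma_i=-1}\eta_i^2.$$

Since $\|u\|_A\ge\kappa^{-1/2}|u_M|$, it suffices to prove

$$\mu E(Y)\ge\beta\,\frac{N-m/2}{N-m}.\tag{30}$$

*Step 1: Conditioning.* Let $\Xi$ be the $N\times m$ matrix of the first $m$ coordinates of the samples. Let $\boldsymbol\eta=(\eta_i)$, and let $\boldsymbol\eta^\perp$ be its component orthogonal to the range of $\Xi$.

Condition on the signs, on $\Xi$, on $\boldsymbol\eta-\boldsymbol\eta^\perp$ and on $\|\boldsymbol\eta^\perp\|$. This fixes $S$, and the direction of $\boldsymbol\eta^\perp$ remains uniform. The rows of $\Xi$ with $\sigma_i=-1$ vanish. With $X=\sum_i\sigma_i$, we therefore have

$$E\Big(2\sum_{\sigma_i=-1}\eta_i^2\ \Big|\ \cdot\Big)=\|\boldsymbol\eta^\perp\|^2\,\frac{N-X}{N-\operatorname{rank}\Xi}.\tag{31}$$

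Let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $S$, and $p_i$ the corresponding eigenvalues of $P$. Let $c_i$ be the squared last entries of the orthonormal eigenvectors. Then $P_{MM}\ge c_1p_1$, and

$$\|\boldsymbol\eta^\perp\|^2/\kappa=\min_{x_M=1}x^TSx\ge\lambda_1.$$

Let $G$ be the event $\Xi^T\Xi\succeq(N/8)I$, and put $W=\mu c_1p_1\lambda_1\mathbf 1_G$. By (31),

$$\mu E(Y)\ge\frac{E(W(N-X))}{N-m}.\tag{32}$$

*Step 2: The mean of $W$.* Fewer than $N/4$ signs are positive with probability at most $\exp(-N/8)$. An $n\times m$ standard Gaussian matrix has least singular value below $\sqrt n-\sqrt m-t$ with probability at most $\exp(-t^2/2)$ [14, Theorem II.13]. Taking $t=\sqrt N/8$ gives $\Pr(G^c)\le2\exp(-N/128)$.

On $G$, interlacing gives $\lambda_2\ge N/8$, so $\sum_{i\ge2}c_i\le S_{MM}/\lambda_2\le8\|\boldsymbol\eta\|^2/(\kappa N)$. Thus

$$0\le\mu Z_{MM}-W\le\|\mu Z\|_2\Big(\frac{8\|\boldsymbol\eta\|^2}{\kappa N}+\mathbf 1_{G^c}\Big).$$

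By Cauchy–Schwarz, (29) and (11),

$$\beta-E(W)\le2\sqrt M\Big(\frac9\kappa+2\exp\Big(-\frac N{256}\Big)\Big)\le\frac{18\sqrt M\,\delta}{110N}\le\frac{m\beta}{4N}.\tag{33}$$

*Step 3: The correlation of $W$ with $X$.* By (29), (33) and (11),

$$\frac{E(W^2)}{(EW)^2}\le\frac{16M}{\beta^2}\le\exp\Big(\frac{m^2}{32N}\Big).$$

We use the standard entropy bound on a reweighted mean, as in [15]. For $t>0$, Jensen's inequality under the density $W/E(W)$ gives

$$t\,\frac{E(WX)}{E(W)}\le\ln E\exp(tX)+\ln\frac{E(W^2)}{(EW)^2}\le\frac{Nt^2}2+\frac{m^2}{32N}.$$

The choice $t=m/(4N)$ yields $E(WX)\le(m/4)E(W)$. With (32) and (33),

$$\mu E(Y)\ge\beta\Big(1-\frac m{4N}\Big)\frac{N-m/4}{N-m},$$

which implies (30).

For the comparison made after the theorem, the least squares solution of one set has

$$\kappa^{-1/2}u_M=1-\frac{2\sum_{\sigma_i=-1}\eta_i^2}{\|\boldsymbol\eta^\perp\|^2}.$$

By (31), its mean lies in $[-m/(N-m),0]$. ∎
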